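\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Direct Proof of Linear Optimality for Finite-Horizon LQG\\
with Zero-Mean Kullback-Leibler Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-horizon, partially observed linear quadratic control problem with positive definite input weight. The initial state and the noise terms are independent and have zero mean, and an adversary picks each of their laws from a Kullback-Leibler ball around a nondegenerate zero-mean Gaussian. Fochesato, Falconi, Zorzi, Ferrante and Lygeros showed that a linear policy and a Gaussian distribution solve this minimax problem. We give a short, self-contained proof. We maximize one explicit function of two matrices, and its two first-order conditions yield the two saddle-point inequalities. The proof uses no minimax, duality or fixed-point theorem, and it does not rely on the solution of the classical LQG problem.
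\end{abstract}

\section{Introduction}

Linear Quadratic Gaussian (LQG) control presumes that the law of the noise is known. Its distributionally robust version (DR-LQG) lets an adversary choose that law from an ambiguity set. Since the adversary may use non-Gaussian noise and the controller may use nonlinear feedback, it is not evident that either player should keep the classical structure.

The main theorem of \cite{fochesato}, Theorem~4 there, states that both can. It concerns a finite horizon and independent zero-mean noise terms, each ranging over a Kullback-Leibler (KL) ball around a nondegenerate zero-mean Gaussian. We prove this theorem under the same assumptions, in the form of a saddle point over all measurable policies and the whole ambiguity set.

The idea is to replace the game by a single maximization. The maps from noise to weighted states and inputs that linear policies can achieve form an affine space $G+\Vc$. We maximize
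\[
2\Tr(GY^\top)-\Tr(Y\Sigma^{-1}Y^\top)
\]
jointly over $Y\in\Vc^\perp$ and the admissible covariances $\Sigma$, and put $Z=Y\Sigma^{-1}$ at a maximizer. Varying $Y$ shows that $Z$ is achieved by a linear policy. Varying $\Sigma$ shows that $\Nc(0,\Sigma)$ is a worst case for this policy. The constraint $Y\in\Vc^\perp$ says that, under $\Nc(0,\Sigma)$, the gradient of the cost in each input is independent of the observations available to that input. Hence no other policy, linear or not, does better.

\subsubsection*{Literature review}
The proofs known to us follow the ``sandwich'' argument that Ta\c{s}kesen et al.\ \cite{taskesen23} gave for Wasserstein balls. Restricting the controller to linear policies gives an upper bound. Restricting the adversary to Gaussians and invoking LQG theory gives a lower bound. Sion's minimax theorem \cite{sion} shows that the bounds agree. This scheme is adapted to KL balls in \cite{fochesato}, to a class of divergences that includes KL in \cite{taskesen25}, and to Sinkhorn balls in \cite{cescon}. The most compact version we know is \cite[Sec.~II-C]{schobi}, written for stationary noise in Wasserstein balls. It cites LQG theory and Sion's theorem, and obtains attainment from Berge's theorem and coercivity. The recent work \cite{nylof} on correlated noise avoids the separation principle, but still matches an upper and a lower bound.

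We keep two standard preparatory steps of these proofs, and prove both. They are the use of purified observations \cite{bental,hadjiyiannis} and the reduction to covariances, which expresses the maximum entropy property of the Gaussian. The two bounding problems, the minimax theorem and the appeal to LQG theory are replaced by one derivative and one expansion of a square.

The tools we use have precedents. That a best response to a least favorable model gives a saddle point is a classical theme of robust filtering and control \cite{looze,verdu}. Turning a game into a joint optimization by dualizing one player is the principle of \cite{beck}, and in \cite{taskesen23} the minimization over linear policies is dualized to write the lower bound as a semidefinite program. The closest relative of our Proposition~\ref{prop:max} is the work of Kim and Boyd \cite{kimboyd}, who obtain a saddle point of $x^\top a/\sqrt{x^\top Bx}$ from a single convex program. The passage from orthogonality to optimality among nonlinear policies goes back to Radner \cite{radner}; see \cite{you} for a recent use. Our contribution is to notice that one such maximization delivers both halves of the DR-LQG theorem at once.

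\subsubsection*{Outline}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:setup} states the problem. Section~\ref{sec:theory} develops the argument and Section~\ref{sec:concl} concludes. The proofs are in Appendix~B.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Notation}
$\mathbb{S}^n_{++}$ is the set of symmetric positive definite $n\times n$ matrices, and $\preceq$ is the semidefinite order. Matrices carry the inner product $\langle X,Y\rangle=\Tr(XY^\top)$, to which $\|\cdot\|$ and $\perp$ refer. A matrix with blocks $U_{ts}$ indexed by time is \emph{causal} if $U_{ts}=0$ for $s>t$, and \emph{strictly causal} if $U_{ts}=0$ for $s\ge t$. We write $y_{0:t}$ for $(y_0,\dots,y_t)$.

\subsubsection*{Relative entropy}
For laws $\PP,\hat\PP$ on $\R^n$ with densities $f,\hat f$, let $\KL(\PP\|\hat\PP)=\int f\log(f/\hat f)$. For $\Sigma,\hat\Sigma\in\mathbb{S}^n_{++}$, the divergence $\KL(\Nc(0,\Sigma)\|\Nc(0,\hat\Sigma))$ equals
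\begin{equation}\label{eq:d}
d(\Sigma,\hat\Sigma):=\frac12\Big(\Tr(\hat\Sigma^{-1}\Sigma)-n+\log\frac{\det\hat\Sigma}{\det\Sigma}\Big).
\end{equation}

\subsubsection*{Standard facts}
Besides elementary analysis and linear algebra, we use two textbook facts. The function $-\log\det$ is convex on $\mathbb{S}^n_{++}$. Two uncorrelated, jointly Gaussian vectors are independent, even if their covariances are singular.

\section{Problem setup}\label{sec:setup}

The model is that of \cite[Sec.~III]{fochesato}. For $t=0,\dots,T-1$,
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^p$. A \emph{policy} $\pi$ is any sequence of Borel maps $u_t=\pi_t(y_{0:t})$. We collect the exogenous variables in
\[
\xi=(x_0,w_0,\dots,w_{T-1},v_0,\dots,v_{T-1})\in\R^N
\]
and call these $2T+1$ blocks $\xi_1,\dots,\xi_{2T+1}$.

Each block has a nominal covariance $\hat\Sigma_i\succ0$ and a radius $\rho_i\in[0,\infty)$. The ambiguity set $\Bc$ consists of all product laws $\PP=\bigotimes_i\PP_i$ of $\xi$ such that each $\PP_i$ has a density and
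\[
\E_{\PP_i}[\xi_i]=0,\qquad \KL\big(\PP_i\,\|\,\Nc(0,\hat\Sigma_i)\big)\le\rho_i .
\]
Given $Q,Q_T\succeq0$ and $R\succ0$, the cost is
\[
J(\pi,\PP)=\E_\PP\Big[\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Q_Tx_T\Big],
\]
which may be $+\infty$. The DR-LQG problem is
\begin{equation}\label{eq:P}
\inf_\pi\,\sup_{\PP\in\Bc}J(\pi,\PP).
\end{equation}

\section{Theoretical analysis of the DR-LQG}\label{sec:theory}

\subsection{Problem re-parametrization}

Stack the inputs in $u$ and the outputs in $y$. Let $z\in\R^k$ stack the vectors $Q^{1/2}x_t$ and $R^{1/2}u_t$ for $t<T$, together with $Q_T^{1/2}x_T$. Then $J(\pi,\PP)=\E_\PP\|z\|^2$. Since \eqref{eq:sys} is linear,
\begin{equation}\label{eq:stack}
z=G\xi+Hu,\qquad y=\eta+Mu,\qquad \eta:=D\xi,
\end{equation}
for fixed matrices $G,H,D,M$, with $M$ strictly causal (Appendix~A). The purified observation $\eta$ is the output under zero input, so it does not depend on the policy.

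\begin{lemma}\label{lem:pure}
(i) Under any policy, $u_t$ is a Borel function of $\eta_{0:t}$.
(ii) For each causal $U\in\R^{mT\times pT}$ there is a causal $K$ such that the policy $u=Ky$ produces the input $u=U\eta$.
\end{lemma}

The input $u=U\eta$ gives $z=(G+HUD)\xi$. Linear policies therefore achieve every closed-loop map in $G+\Vc$, where
\begin{equation}\label{eq:V}
\Vc:=\{HUD:\ U\text{ causal}\}
\end{equation}
is a linear subspace of $\R^{k\times N}$.

\subsection{Analysis of the ambiguity set}

We need to know $\Bc$ only through the set
\[
\Sc:=\big\{\diag(\Sigma_1,\dots,\Sigma_{2T+1}):\ \Sigma_i\succ0,\ d(\Sigma_i,\hat\Sigma_i)\le\rho_i\ \forall i\big\}.
\]
The following lemma is known; compare \cite{fochesato,taskesen25}.

\begin{lemma}\label{lem:cov}
The set $\Sc$ is a nonempty, convex and compact subset of $\mathbb{S}^N_{++}$. If $\Sigma\in\Sc$, then $\Nc(0,\Sigma)\in\Bc$. If $\PP\in\Bc$, then $\E_\PP[\xi\xi^\top]$ is finite and belongs to $\Sc$.
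\end{lemma}

\subsection{Analysis of a joint maximization}

The central step is the problem
\begin{equation}\label{eq:max}
\max_{Y\in\Vc^\perp,\ \Sigma\in\Sc}\ \varphi(Y,\Sigma):=2\langle G,Y\rangle-\Tr(Y\Sigma^{-1}Y^\top).
\end{equation}
To see where $\varphi$ comes from, note that for $Z\in G+\Vc$ and $Y\in\Vc^\perp$,
\[
\varphi(Y,\Sigma)=\Tr(Z\Sigma Z^\top)-\|(Z\Sigma-Y)\Sigma^{-1/2}\|^2 .
\]
Thus $Y$ certifies a lower bound on the cost of all linear policies under $\Sigma$. In \eqref{eq:max} the adversary chooses the covariance and the certificate together.

\begin{proposition}\label{prop:max}
Problem \eqref{eq:max} has a maximizer $(Y_\star,\Sigma_\star)$, and $Z_\star:=Y_\star\Sigma_\star^{-1}$ satisfies
\begin{align}
&Z_\star\in G+\Vc,\label{eq:a}\\
&\Tr(Z_\star\Sigma Z_\star^\top)\le\Tr(Z_\star\Sigma_\star Z_\star^\top)\quad\text{for all }\Sigma\in\Sc,\label{eq:b}\\
&Z_\star\Sigma_\star\in\Vc^\perp.\label{eq:c}
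\end{align}
\end{proposition}

\subsection{Optimality of linear policies}

Property \eqref{eq:a} provides the policy, \eqref{eq:b} shows that the adversary cannot improve, and \eqref{eq:c} shows that the controller cannot improve.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, there are a linear policy $\pi_\star$, given by $u=K_\star y$ with $K_\star$ causal, and a Gaussian law $\PP_\star\in\Bc$ such that
\begin{equation}\label{eq:saddle}
J(\pi_\star,\PP)\le J(\pi_\star,\PP_\star)\le J(\pi,\PP_\star)
\end{equation}
for all $\PP\in\Bc$ and all policies $\pi$. In particular, $\pi_\star$ attains the infimum in \eqref{eq:P}, and $\PP_\star$ is a worst-case law for $\pi_\star$.
\end{theorem}

This is \cite[Thm.~4]{fochesato}, with the offset of the affine policy equal to zero. Since \eqref{eq:saddle} allows the infimum and supremum to be exchanged, it also gives the strong duality of \cite[Prop.~5]{fochesato}.

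\begin{remark}[On the exchange of min and max]
The proof of Theorem~4 in \cite{fochesato} does not name a minimax theorem. However, its lower bound restricts the \emph{outer} minimization of a min--max problem to linear policies, because such policies are optimal for each fixed Gaussian (see (14)--(15) there). The best linear policy depends on the Gaussian, so this step needs an exchange of min and max. In \cite{fochesato} the exchange is available from Proposition~5, which rests on Sion's theorem. Here it is a consequence of the proof.
\end{remark}

\section{Conclusions}\label{sec:concl}

For finite-horizon DR-LQG with zero-mean KL balls around nondegenerate Gaussians, a linear-Gaussian saddle point can be read off from any maximizer of \eqref{eq:max}. The KL divergence enters only through Lemma~\ref{lem:cov}. The same proof therefore works for any ambiguity set $\Bc$ and covariance set $\Sc$ with the properties listed in that lemma, including positive definiteness. We have not addressed the algorithms or the endogenous ambiguity sets of \cite{fochesato}.

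\section*{Appendix A: System matrices}

Solving \eqref{eq:sys} gives $x_t=\bar x_t+\hat x_t$, where
\[
\bar x_t=A^tx_0+\sum_{s<t}A^{t-1-s}w_s,\qquad
\hat x_t=\sum_{s<t}A^{t-1-s}Bu_s .
\]
The vector $G\xi$ is $z$ evaluated at the states $\bar x_t$ and zero input. The vector $Hu$ is $z$ evaluated at the states $\hat x_t$ and input $u$. Finally, $(D\xi)_t=C\bar x_t+v_t$ and $(Mu)_t=C\hat x_t$. The latter involves only $u_s$ with $s<t$, so $M$ is strictly causal.

\section*{Appendix B: Proofs of Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:pure}}
\begin{proof}
Part (i) follows by induction on $t$ from $u_t=\pi_t(y_{0:t})$ and $y_t=\eta_t+\sum_{s<t}M_{ts}u_s$.

For (ii), $UM$ is strictly causal, so $I+UM$ has a causal inverse. Put $K=(I+UM)^{-1}U$. If $u=Ky$, then $u+UMu=Uy=U\eta+UMu$, that is, $u=U\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov}}
\begin{proof}
By \eqref{eq:d}, $\Nc(0,\Sigma)\in\Bc$ whenever $\Sigma\in\Sc$. For the other claims it suffices to treat one block, because $\Sc$ is a product and independent zero-mean blocks are uncorrelated. We drop the index $i$.

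The set $\{\Sigma\succ0: d(\Sigma,\hat\Sigma)\le\rho\}$ contains $\hat\Sigma$, and it is convex because $-\log\det$ is. In terms of the eigenvalues $\lambda_j$ of $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$, we have $2d=\sum_j(\lambda_j-1-\log\lambda_j)$. Each term is nonnegative and tends to infinity as $\lambda_j\to0$ or $\lambda_j\to\infty$. Hence the set lies in $\{\Sigma:a\hat\Sigma\preceq\Sigma\preceq b\hat\Sigma\}$ for some $0<a\le b$. This larger set is compact and $d(\cdot,\hat\Sigma)$ is continuous on it, which gives compactness.

Now let $f$ be the density of an admissible law, and let $g,\hat g$ be the densities of $\Nc(0,S)$ and $\Nc(0,\hat\Sigma)$, where $S\succ0$. Put
\[
q_S(x):=\log\frac{g(x)}{\hat g(x)}=\frac12x^\top(\hat\Sigma^{-1}-S^{-1})x+\frac12\log\frac{\det\hat\Sigma}{\det S}.
\]
The pointwise inequality $f\log(f/g)\ge f-g$ can be written as $f\log(f/\hat g)\ge fq_S+f-g$. Integrating it gives
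\begin{equation}\label{eq:gibbs}
\rho\ge\int fq_S
\end{equation}
whenever $q_S$ is bounded below or $fq_S$ is integrable. For $S=2\hat\Sigma$, $q_S(x)$ is $\frac14x^\top\hat\Sigma^{-1}x$ plus a constant, so \eqref{eq:gibbs} shows that $\Sigma:=\int xx^\top f(x)\,dx$ is finite. Also $\Sigma\succ0$, since a law with a density gives no mass to a hyperplane. For $S=\Sigma$, \eqref{eq:gibbs} reads $\rho\ge d(\Sigma,\hat\Sigma)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:max}}
\begin{proof}
By Lemma~\ref{lem:cov}, there is $c>0$ with $\Sigma\preceq cI$ on $\Sc$. Then $\varphi(Y,\Sigma)\le2\|G\|\|Y\|-\|Y\|^2/c$, while $\varphi(0,\Sigma)=0$. We may thus restrict \eqref{eq:max} to $\|Y\|\le2c\|G\|$, and a maximizer exists by continuity and compactness.

Take $Y\in\Vc^\perp$ and $\Sigma\in\Sc$, and let $\Delta=\Sigma-\Sigma_\star$. Since $\Sc$ is convex, $(Y_\star+\varepsilon Y,\Sigma_\star+\varepsilon\Delta)$ is feasible for $0\le\varepsilon\le1$. The derivative of $\varphi$ along this segment at $\varepsilon=0$ is therefore nonpositive. As $(\Sigma_\star+\varepsilon\Delta)^{-1}$ has derivative $-\Sigma_\star^{-1}\Delta\Sigma_\star^{-1}$ there, this means
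\[
2\langle G-Z_\star,Y\rangle+\Tr(Z_\star\Delta Z_\star^\top)\le0 .
\]
Taking $\Delta=0$ and both signs of $Y$ gives $G-Z_\star\in(\Vc^\perp)^\perp=\Vc$, which is \eqref{eq:a}. Taking $Y=0$ gives \eqref{eq:b}. Finally, \eqref{eq:c} holds because $Z_\star\Sigma_\star=Y_\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:a}, $Z_\star=G+HU_\star D$ for some causal $U_\star$. Lemma~\ref{lem:pure}(ii) gives a linear policy $\pi_\star$ whose input is $u^\star=U_\star\eta$. Under this policy $z$ equals $z^\star:=Z_\star\xi$. Let $\PP_\star=\Nc(0,\Sigma_\star)$, which lies in $\Bc$ by Lemma~\ref{lem:cov}.

\emph{First inequality.} For $\PP\in\Bc$, the matrix $\Sigma=\E_\PP[\xi\xi^\top]$ lies in $\Sc$ by Lemma~\ref{lem:cov}. Hence \eqref{eq:b} gives
\[
J(\pi_\star,\PP)=\Tr(Z_\star\Sigma Z_\star^\top)\le\Tr(Z_\star\Sigma_\star Z_\star^\top)=J(\pi_\star,\PP_\star).
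\]

\emph{Second inequality.} All expectations are now under $\PP_\star$. Write $H^\top z^\star=(r_0,\dots,r_{T-1})$ with $r_t\in\R^m$. By \eqref{eq:c}, every causal $U$ satisfies
\[
0=\langle Z_\star\Sigma_\star,HUD\rangle=\E[z^{\star\top}HU\eta]=\sum_{s\le t}\E[r_t^\top U_{ts}\eta_s].
\]
The blocks $U_{ts}$ with $s\le t$ are arbitrary, so $r_t$ is uncorrelated with $\eta_{0:t}$. Both vectors are linear in the zero-mean Gaussian $\xi$. Hence $r_t$ has zero mean and is independent of $\eta_{0:t}$.

Let $\pi$ be any policy, with input $u$. We may assume $J(\pi,\PP_\star)<\infty$. Since $R\succ0$, the difference $\delta:=u-u^\star$ is then square integrable. By Lemma~\ref{lem:pure}(i), $\delta_t$ is a function of $\eta_{0:t}$, so $\E[z^{\star\top}H\delta]=\sum_t\E[r_t^\top\delta_t]=0$. Therefore
\[
J(\pi,\PP_\star)=\E\|z^\star+H\delta\|^2=J(\pi_\star,\PP_\star)+\E\|H\delta\|^2,
\]
which completes the proof of \eqref{eq:saddle}.

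Finally, \eqref{eq:saddle} shows that every policy has worst-case cost at least $J(\pi_\star,\PP_\star)$, and that $\pi_\star$ has exactly this worst-case cost, attained at $\PP_\star$.
\end{proof}

\end{document}
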